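# The Asymptotic MISE of Smoothed Particle Density Estimates for Diffusion on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothed particle methods for diffusion move $n$ points with a velocity computed from their own kernel density estimate. For the cosine estimator of degree $m$ on the sphere $S^d$, independent points give a mean integrated square error (MISE) of order $m^{-2}+m^{d/2}/n$. We show that the moving points obey a different law. Consider a Fokker–Planck equation with smooth drift and a smooth positive initial density, and run the particle method in continuous time from an i.i.d. sample. At each fixed positive time the MISE is $B/m^2+V/n+o(m^{-2}+n^{-1})$ with explicit constants, so the term $m^{d/2}/n$ is absent. We require $m\to\infty$ and $m\le n^{a-\delta}$ for some $\delta>0$. Here $a=1$ on $S^1$ and $S^2$. For $d\ge3$, $a=2/d$ for the symmetric form of the method and $a=4/(3d)$ for the plain form. For suitable $m$ the estimate therefore attains the parametric rate $1/n$ and satisfies a functional central limit theorem on $S^1$ and $S^2$, and on $S^3$ for the symmetric form. These results follow from deterministic bounds in the uniform metric that allow disordered initial positions.

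**Key words:** Probability density, kernel method, smoothed particle hydrodynamics, blob method, Fokker–Planck equation, central limit theorem.

**AMS Subject Classifications:** 62G07, 65M75, 65M15, 35Q84, 60F17.

## 1 Introduction

The theory of kernel density estimation, which goes back to Rosenblatt [24] and Parzen [22], rests on a balance between bias and variance. A narrow window reduces the first and inflates the second. Eğecioğlu and Srinivasan [11] studied this balance for the estimator

$$f_n(x)=\frac1n\sum_{i=1}^n c_m(x,X_i),\qquad c_m(x,y)=\frac1{A_m}\cos^{2m}\frac{\vartheta(x,y)}2 \tag{1}$$

on the unit sphere $S^d$. Here $\vartheta$ is the geodesic distance and $A_m$ makes $c_m(x,\cdot)$ a density. The window width is $h=m^{-1/2}$. For independent points from a smooth nonconstant density, the MISE is of order $m^{-2}+m^{d/2}/n$. The best $m$ is then of order $n^{2/5}$ on $S^1$ and $n^{1/3}$ on $S^2$, in agreement with the experiments in [11].

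The estimator was designed for Smoothed Particle Hydrodynamics (SPH), where the points are not independent. An example is the kinetic theory of molecular orientations [6], whose basic model is the Fokker–Planck equation

$$\partial_tf=\mathcal Lf:=\Delta f-\nabla\cdot(bf)\quad\text{on }S^d. \tag{2}$$

This equation transports $f$ with velocity $b-\nabla\log f$. Replacing $f$ by the estimate (1) at the current positions leads to

$$\dot X_i=b(X_i)-\frac1n\sum_{j=1}^n\nabla_xc_m(X_i,X_j)\left(\frac1{f_n(X_i)}+\frac\theta{f_n(X_j)}\right),\qquad\theta\in\{0,1\}. \tag{3}$$

The *plain* scheme $\theta=0$ is the diffusion velocity method of Degond and Mustieles [10]. The *symmetric* scheme $\theta=1$ uses the usual SPH pressure formula, and is the blob method of Carrillo, Craig and Patacchini [4]. Since $f_n(X_i)\ge1/(nA_m)$, both have global solutions.

The first error estimates for SPH treated the particles as a random sample [15]. It has long been observed that the actual errors are much smaller, because the particles rearrange themselves [18, 23]. Rigorous work has mostly addressed convergence. Oelschläger [21] and Lions and Mas-Gallic [17] treated the quadratic porous medium equation. For linear diffusion, convergence is proved in [8, 5] for another regularization, with a window that shrinks very slowly in $n$. Agazzi, Bruno, Pasqualotto and Rigollet [1] prove a rate of convergence to the heat flow for a nonlocal equation of diffusion velocity type. Rates for SPH applied to the Euler equations appear in [16], and a fluctuation theorem for moderately interacting Brownian particles appears in [20]. We know of no earlier determination of the statistical error of (3).

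We determine that error here. Throughout, the drift $b$ and the initial density $f_0$ are smooth, $f_0>0$, and time ranges over a fixed interval $[0,T]$. Suppose the $X_i(0)$ are drawn independently from $f_0$. We prove that for fixed $t>0$, and $m$ in the ranges given in the abstract,

$$\int E\,(f_n(t,x)-f(t,x))^2\,dx=\frac{B(t)}{m^2}+\frac{V(t)}n+o\Big(\frac1{m^2}+\frac1n\Big). \tag{4}$$

The term $V(t)/n$ is the error that an exact solver of (2) would make if it were started from the same sample. Within these ranges, narrowing the window costs nothing to leading order. On $S^2$, for instance, the MISE falls from the order $n^{-2/3}$ of independent points to the order $n^{-1}$.

The reason can be seen by linearizing about the uniform density. The estimator multiplies a spherical harmonic of degree $l$ by a number $\lambda_l\in[0,1]$, and the dynamics damps that harmonic at a rate of at least $l^2\lambda_l$. Noise of degree $l$ thus enters $f_n(t)$ with a factor of at most $\lambda_le^{-tl^2\lambda_l}\le1/(tl^2)$. Every short wave is either damped or invisible to the estimator. The work lies in showing that this survives the nonlinearity, and the shear of a nonuniform flow, when the particle spacing is almost as large as $h$.

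The sections are arranged as follows. Section (2) collects properties of the cosine weight function, and section (3) proves the decay of short waves in a given flow. Section (4) bounds the error in the gradient in the uniform metric (Theorem 1). Section (5) compares $f_n$ with the exact solution started from the empirical measure (Theorem 2). Section (6) proves (4) and the central limit theorem (Theorems 3 and 4). Sections (7) and (8) contain a discussion and conclusions.

The facts about spherical harmonics that we use can be found in Dai and Xu [9].

## 2 The cosine weight function on $S^d$

Put $c_x=c_m(x,\cdot)$ and $KF(x)=\langle F,c_x\rangle$, where $F$ is a function or a measure. Let $D=(-\Delta+(d-1)^2/4)^{1/2}$. It acts on harmonics of degree $l$ as the number $\omega=l+(d-1)/2$.

Let $Z_\alpha$ run over the rotation fields $x_i\partial_j-x_j\partial_i$, $i<j$. They are skew-adjoint, they preserve the degree of a harmonic, and $\sum Z_\alpha^2=\Delta$. We identify a tangent vector $v$ with the array $(v\cdot Z_\alpha)$, which preserves inner products. Then $\nabla g=(Z_\alpha g)$ and $\nabla\cdot F=\sum Z_\alpha F_\alpha$. We use the last formula for any array of measures, and let operators act on arrays by components. In this notation $\nabla$ commutes with $K$ and with every function of $D$.

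Fix a small $\epsilon\in(0,1/20)$, take $h$ sufficiently small, and set

$$L=h^{-\epsilon},\qquad\Lambda=L/h,\qquad r=L^2h.$$

Constants $C$ may depend on $d,b,f_0,T,\epsilon$ and on the exponent $\delta$ below. They never depend on $n$, $m$ or the particle positions. A quantity is *negligible* if it is $O(h^N)$ for every $N$. We write $X\lesssim X'$ if there is an exponent $c$, **depending only on $d$**, such that

$$X\le C_N(L^cX'+h^N)\quad\text{for every }N.$$

All measures denoted by $F$ have total variation at most $h^{-C}$.

Since $A_m\asymp h^d$ and $\cos^2(\vartheta/2)\le e^{-\vartheta^2/4}$, differentiation of (1) gives

$$|\nabla_x^j\nabla_y^kc_m|\le C_{jk}h^{-d-j-k}e^{-\vartheta^2/(8h^2)}. \tag{5}$$

Consequently $\|(1-K)g\|_p\le Ch\|\nabla g\|_p$ for $p=1,\infty$.

The operator $K$ is the de la Vallée Poussin mean [3]. It annihilates harmonics of degree $l>m$. On the others it acts as

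$$\lambda(\omega)=\frac{\Gamma(m+1)\Gamma(m+d)}{\Gamma(m'-\omega)\Gamma(m'+\omega)}=\prod_{j=0}^{l-1}\frac{m-j}{m+d+j},\qquad m'=m+\frac{d+1}2 .$$

The product shows that for smooth $g$,

$$Kg=g+h^2\Delta g+O(h^4)\quad\text{in every }C^k. \tag{6}$$

The quotient defines $\lambda$ as an even function of real $\omega$. The standard bounds on the derivatives of $\log\Gamma$ give, for $|\omega|\le m/2$,

$$|\log\lambda|\le Ch^2(1+\omega^2),\qquad|(\log\lambda)'|\le Ch^2|\omega|,\qquad|(\log\lambda)^{(j)}|\le C_jh^j\quad(j\ge2). \tag{7}$$

They also give $\lambda\le Ce^{-h^2\omega^2/C}$ for $|\omega|<m'$. Hence the part of $K$ with $\omega\ge\Lambda$ is negligible.

We use the following localization theorem ([19]; for $d=1$ it follows from Poisson summation). Let $\sigma$ range over even functions supported in $[-2,2]$ and bounded in every $C^k$. Then for $0<s\le1$ and every $N$, the kernel of $\sigma(sD)$ is bounded by $C_Ns^{-d}(1+\vartheta/s)^{-N}$.

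Fix such a function $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, and put $P=\chi(rD)$. By localization and (7), for $h\le s\le1$,

$$\|\chi(sD)F\|_\infty\le C\|KF\|_\infty,\qquad\|P(1-K)F\|_\infty\le CL^{-4}\|KF\|_\infty. \tag{8}$$

For the first bound apply the theorem to $\chi(y)/\lambda(y/s)$. For the second apply it to $(r/h)^2\chi(y)(1/\lambda(y/r)-1)$. Localization also shows that $P$ is bounded on $L^1$ and $L^\infty$, and that $\|(1-P)g\|_\infty\le Cr\|\nabla g\|_\infty$.

We say that $g$ has *scale* $s\in[h,1]$ if $\|\nabla^jg\|_\infty\le C_jh^{-C}s^{-j}$ for all $j\ge0$, with the exponent $C$ independent of $j$. This property is preserved by products, by $\nabla$ and by $K$. Fixed smooth functions have scale $1$, $PF$ has scale $r$, and $KF$ has scale $h$.

Applying a high power of $\Delta$ shows that a function of scale $s$ differs negligibly, in every $C^k$, from a polynomial of degree at most $L/s$. The inequalities of Bernstein and Nikolskii, and the reproducing operator $\chi(D/2\Lambda)$, therefore give for $g$ of scale $h$

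$$h\|\nabla g\|_p\lesssim\|g\|_p\quad(p=1,\infty),\qquad\int\sup_{B(x,2r)}|g|\,dx\lesssim\|g\|_1. \tag{9}$$

Here $B(x,s)$ denotes a geodesic ball. We also have

$$|\langle F,g\rangle|\lesssim\|KF\|_\infty\|g\|_1\quad\text{if $g$ has scale }r, \tag{10}$$

$$\|P(gF)-gPF\|_\infty\lesssim h\|KF\|_\infty\quad\text{if $g$ is bounded in every }C^k. \tag{11}$$

In (10) we may replace $F$ by $\chi(hD)F$ with negligible error, and then use (8). In (11) we may replace $F$ by $\chi(rD/3)F$, because multiplication by a polynomial of degree $L$ shifts degrees by at most $L$. The commutator has norm at most $Cr$ on $L^\infty$, so (8) applies again.

The next lemma handles operators that are very badly conditioned but change slowly with the degree. Call an even function $\beta$ an *$s$-symbol*, where $h\le s\le r$, if it is constant for $|\omega|\ge2\Lambda$ and

$$h^C\le\beta\le h^{-C},\qquad|\beta^{(j)}|\le C_js^j\beta\quad\text{for all }j.$$

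Every fixed real power of an $s$-symbol is an $s$-symbol.

**Lemma 1** *Let $\beta$ be an $s$-symbol. In the operator norm on $L^2$:*

*(a) If $g$ is a polynomial of degree at most $p$, where $1\le p\le1/s$, then $\|\beta(D)\,g\,\beta(D)^{-1}-g\|\le Cps\|g\|_\infty$.*

*(b) If the sets $\Omega,\Omega'$ are at distance at least $Ls$, then $\|1_\Omega\,\beta(D)\,1_{\Omega'}\|$ is negligible.*

**Proof** (a) We may take $p$ to be an integer. Let $J$ be a bounded operator that shifts degrees by at most $p$. Group the degrees into consecutive blocks of length $p$, so that $J$ is block tridiagonal. Each of its three diagonals has norm at most $\|J\|$.

Write $H=\log\beta(D)=H_0+H_1$, where $H_0$ takes on each block the value of $H$ at the first degree of the block. Then $\|H_1\|\le Cps$, and the values of $H_0$ on adjacent blocks differ by at most $Cps$. Hence $\|[H,J]\|\le Cps\|J\|$. The commutator again shifts degrees by at most $p$. Iterating this bound in the exponential series gives $\|e^HJe^{-H}-J\|\le(e^{Cps}-1)\|J\|$. Take $J$ to be multiplication by $g$.

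(b) This is the argument of Cheeger, Gromov and Taylor [7]. With $\sigma=\beta-\beta(2\Lambda)$ we have $\sigma(D)=\frac1{2\pi}\int\hat\sigma(y)\cos(yD)\,dy$. By finite propagation speed only $|y|\ge Ls$ contributes. In that range $|\hat\sigma(y)|\le C_jh^{-C}(s/|y|)^j$ for every $j$. □

Define $\mathrm{Cov}(g,F)=K(gF)-Kg\,KF$. We need to bound it in terms of $KF$ alone, since $F$ may contain short waves much larger than $KF$.

**Lemma 2** *Suppose $g$ has scale $r$. Then $\mathrm{Cov}(g,F)$ has scale $h$, and for $p=1,\infty$*

$$\|\mathrm{Cov}(g,F)\|_p\lesssim h^2\|\nabla g\|_p\|\nabla KF\|_\infty.$$

**Proof** The first assertion follows from (5). For the second, fix $x$ and put $F_x=F-KF(x)$. Then

$$\mathrm{Cov}(g,F)(x)=\langle F_x,(g-g(x))c_x\rangle.$$

Multiply $g-g(x)$ by a cutoff of scale $r$ that equals $1$ on $B(x,r)$ and vanishes outside $B(x,2r)$. Then replace the product by a polynomial $\tilde g$ of degree at most $L/r=1/(Lh)$. Both steps cause negligible errors, and $\|\tilde g\|_\infty\lesssim h\sup_{B(x,2r)}|\nabla g|$.

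Fix $N$ and put $\beta(\omega)=\lambda(\omega)\chi(\omega/\Lambda)+h^N$. This is an $Lh$-symbol by (7), since $\lambda$ is negligible where the cutoff varies. The ratio of the eigenvalues of $K$ and $\beta(D)$ is at most $1$ for $\omega\le\Lambda$ and negligible beyond. Thus $\|\beta(D)^{-1}c_x\|_2\le C\Lambda^{d/2}$.

By Lemma 1(a), the function $\varphi=\beta(D)^{-1}(\tilde gc_x)$ satisfies $\|\varphi\|_2\le C_N\Lambda^{d/2}\|\tilde g\|_\infty$. By (5) and Lemma 1(b), it is negligible in $L^2$ outside $B(x,2r)$. Hence $\|\varphi\|_1\lesssim\|\tilde g\|_\infty$. Up to a negligible error,

$$\langle F_x,\tilde gc_x\rangle=\langle KF_x,\varphi\rangle+h^N\langle F_x,\varphi\rangle.$$

Since $\varphi$ is a polynomial of degree at most $2m$, Nikolskii's inequality bounds the last term by $C_Nh^{N-C}$, with $C$ independent of $N$. On $B(x,2r)$ we have $|KF_x|\le2r\|\nabla KF\|_\infty$. Therefore

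$$|\mathrm{Cov}(g,F)(x)|\lesssim h^2\|\nabla KF\|_\infty\sup_{B(x,2r)}|\nabla g|.$$

This proves the case $p=\infty$, and (9) gives the case $p=1$. □

Finally we introduce a norm that measures a particle distribution at resolution $h$. Put

$$\|\psi\|_\sharp=\int\sup_{B(x,h)}\big(|\psi|+h|\nabla\psi|\big)\,dx,\qquad\|F\|_\flat=\sup_{\|\psi\|_\sharp\le1}|\langle F,\psi\rangle|.$$

By (9), $\|\psi\|_\sharp\lesssim\|\psi\|_1$ when $\psi$ has scale $h$. In particular $\|PF\|_\infty\lesssim\|F\|_\flat$. The definition and (5) give

$$\|F\|_\flat\le\|F\|_\infty,\qquad\|gF\|_\flat\le C(\|g\|_\infty+h\|\nabla g\|_\infty)\|F\|_\flat,\qquad\|\nabla^jKF\|_\infty\le C_jh^{-j}\|F\|_\flat. \tag{12}$$

Let $W_\infty(\mu,f)$ be the least $W$ for which the probability measures $\mu$ and $f\,dx$ have a coupling supported on $\{\vartheta\le W\}$. Suppose $f$ is bounded and $W\le h$. Integrating $\psi(y)-\psi(x)$ against the coupling gives

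$$|\langle\mu-f,\psi\rangle|\le CW\|\nabla\psi\|_\sharp,\qquad\|\mu-f\|_\flat\le CW/h. \tag{13}$$

## 3 Decay of short waves

The solution $f_t$ of (2) is smooth and bounded away from zero on $[0,T]$. Its velocity $v=b-\nabla\log f$ is therefore smooth. We shall see that short waves in the particle distribution are carried by $v$ and damped by $\Delta K_\theta$, where

$$K_\theta=K+\theta K(1-K).$$

Long waves spread over large distances, so we treat them separately. In this section we damp them artificially by using the symbol

$$A(\omega)=\Big(\omega^2-\tfrac{(d-1)^2}4+r^{-2}\chi(2r\omega)\Big)\,\lambda\,\big(1+\theta(1-\lambda)\big)\,\chi(\omega/\Lambda).$$

The first factor is comparable to $r^{-2}+\omega^2$. Hence $A\ge0$, and $1+A$ is an $r$-symbol by (7). On the range of $1-P$, the operators $A(D)$ and $-\Delta K_\theta$ differ negligibly.

**Lemma 3** *Fix $t\in(0,T]$, $x\in S^d$ and $\alpha$. Let $\phi$ solve the backward problem*

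$$\partial_s\phi+v\cdot\nabla\phi=A(D)\phi\quad(0\le s\le t),\qquad\phi|_{s=t}=Z_\alpha c_x.$$

*Then $\phi(s)$ has scale $h$, and $\|\nabla\phi(s)\|_1\lesssim(t-s+h^2)^{-1}$.*

**Proof** We use $\tau=t-s$ as the time variable and put $Q=(1+A(D))^{1/2}$. Then

$$\partial_\tau\phi=v\cdot\nabla\phi+\phi-Q^2\phi.$$

The operator $A(D)$ is nonnegative and commutes with $\nabla$. The usual energy estimates for a transport equation therefore give

$$\|\phi(\tau)\|_{H^k}\le C_k\|\phi(\tau')\|_{H^k}\quad(\tau'\le\tau),\qquad\|\phi(\tau)\|_{H^k}\le C_kh^{-k-1-d/2}. \tag{14}$$

So $\phi$ has scale $h$. The rest of the proof has two parts. First we show that $\phi$ decays in $L^2$, and then that it stays concentrated.

For $j=1,2$ put

$$E_j=Q^{-j}(v\cdot\nabla)Q^j-v\cdot\nabla=\sum_\alpha(Q^{-j}v_\alpha Q^j-v_\alpha)Z_\alpha.$$

Write $v_\alpha$ as a polynomial of degree at most $L$ plus a remainder $v'$ that is negligible in $C^1$. For the polynomial, the bracket has norm at most $CLr$ by Lemma 1(a). It also annihilates degrees above $3\Lambda$, because $Q=1$ for $\omega\ge2\Lambda$. For the remainder, the bracket equals $Q^{-j}v'(Q^j-1)+(Q^{-j}-1)v'$. Its product with $Z_\alpha$ is negligible, since $Q^{\pm j}-1$ vanishes for $\omega\ge2\Lambda$. Thus $\|E_j\|\le CLr\Lambda=CL^4$.

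Let $\phi_j=Q^{-j}\phi$. With $M=CL^4$ we obtain

$$\frac d{d\tau}\|\phi_j\|_2^2\le M\|\phi_j\|_2^2-2\|\phi_{j-1}\|_2^2\qquad(j=0,1,2).$$

Hence $\mathcal E=\|\phi_2\|_2^2+\tau\|\phi_1\|_2^2+\tau^2\|\phi_0\|_2^2$ satisfies $\mathcal E'\le M\mathcal E$. For $\omega\le\Lambda$ we have $\lambda/(1+A)\le Cr^2$, so

$$\mathcal E(0)^{1/2}=\|Q^{-2}Z_\alpha c_x\|_2\lesssim h^{1-d/2}.$$

For $\tau\le1/M$ it follows that $\tau\|\phi\|_2\lesssim h^{1-d/2}$. For larger $\tau$ the same bound follows from (14) with $\tau'=1/M$, because $M\lesssim1$. Together with the second bound in (14), this gives

$$\|\phi(\tau)\|_2\lesssim\frac{h^{1-d/2}}{\tau+h^2}. \tag{15}$$

For the second part we use nested cutoffs, as in Caccioppoli's inequality. Put $R=L^4h$ and $\zeta_0=1$. For $k\ge1$ let $\zeta_k$ solve $\partial_\tau\zeta_k=v\cdot\nabla\zeta_k$. Its initial value is a cutoff of scale $R$ that vanishes on $B(x,2kR)$ and equals $1$ outside $B(x,(2k+1)R)$. The flow of $v$ and its inverse have bounded derivatives. So $\zeta_k$ keeps scale $R$, and the supports of $\zeta_k$ and $1-\zeta_{k-1}$ stay at distance at least $R/C\ge Lr$.

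Consider $J=Q\zeta_k^2Q^{-1}-\zeta_k^2$. Lemma 1(a) with $p=L/R$ gives $\|J\|\le C_k/L$. Lemma 1(b) shows that $J-\zeta_{k-1}J\zeta_{k-1}$ is negligible. Moreover

$$\langle\zeta_k^2\phi,Q^2\phi\rangle=\|\zeta_kQ\phi\|_2^2+\langle JQ\phi,Q\phi\rangle.$$

Up to negligible terms we therefore have

$$\frac d{d\tau}\|\zeta_k\phi\|_2^2+2\|\zeta_kQ\phi\|_2^2\le C\|\zeta_k\phi\|_2^2+\frac{C_k}L\|\zeta_{k-1}Q\phi\|_2^2.$$

Let $I_k=\sup_\tau\|\zeta_k\phi\|_2^2+\int_0^t\|\zeta_kQ\phi\|_2^2\,d\tau$. Then $I_0\le Ch^{-2-d}$. For $k\ge1$ the initial value of $\zeta_k\phi$ is negligible by (5). Gronwall's inequality and induction give $I_k\le C_kL^{-k}h^{-2-d}$.

Since $k$ is arbitrary, $\phi(\tau)$ is negligible in $L^2$ outside a ball of radius $LR$. Hence $\|\phi\|_1\lesssim h^{d/2}\|\phi\|_2$. The lemma now follows from (9) and (15). □

## 4 Uniform convergence of the gradient

In this section and the next the initial positions are deterministic. Put

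$$\mu_t=\frac1n\sum_i\delta_{X_i(t)},\qquad\nu=\mu-f,\qquad\rho=K\mu=f_n.$$

Our only assumption on the positions is that for a fixed $\delta\in(0,1)$,

$$\eta:=W_\infty(\mu_0,f_0)+h^2\le h^{1+\delta}. \tag{16}$$

The particles move with velocity $v+e$, where

$$e=\nabla\log f-\nabla\log\rho-\theta\,\nabla K(\mu/\rho).$$

Therefore

$$\partial_t\nu+\nabla\cdot(v\nu)=-\nabla\cdot(fe+\nu e). \tag{17}$$

We measure the error by $Y=\|\nabla K\nu\|_\infty+h^2$. As in the convergence proofs for vortex methods [2], we first assume that the particles are displaced by much less than a window width, and later recover this assumption.

**Lemma 4** *Suppose that at time $t$ we have $W_\infty(\mu_t,f_t)\le\gamma h$, where $h\le\gamma\le h^{\delta/2}$. Then $\|e\|_\infty+h\|\nabla e\|_\infty\lesssim Y$, and*

$$\partial_t\nu+\nabla\cdot(v\nu)=\Delta K_\theta\nu-\nabla\cdot(K\nu\,\nabla\log f)+\nabla\cdot F,\qquad\|F\|_\flat\lesssim\gamma Y+h^2. \tag{18}$$

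**Proof** Put $w=\rho-f$, $\xi=\mu-\rho=(1-K)\mu$ and $q=1/\rho-1/f$. By (13), $\|\nu\|_\flat\le C\gamma$. By (6), $w=K\nu+O(h^2)$ in every $C^k$. So (12) gives $\|w\|_\infty\le C\gamma$, $\rho\ge1/C$ and $\|\nabla^j\rho\|_\infty\le C_jh^{-j}$. In particular $e$ has scale $h$.

Since $K\nu$ has integral zero, we also have $\|K\nu\|_\infty+\|w\|_{C^1}\le CY$. It follows that

$$\begin{gathered}\|q\|_\infty\le C\gamma,\qquad\|q\|_{C^1}\le CY,\qquad\|\xi\|_\flat\le C\gamma,\\ \|\nabla K\xi\|_\infty\le CY,\qquad\|K\xi\|_\infty\le C(hY+h^2).\end{gathered} \tag{19}$$

As $\mu/\rho=1+\xi/f+q\xi$, we can write

$$-fe=\frac f\rho(\nabla w-w\nabla\log f)+\theta f\,\nabla K(\xi/f)+\theta f\,\nabla K(q\xi).$$

The first term equals $\nabla K\nu-K\nu\,\nabla\log f+O(\gamma Y+h^2)$.

For the second term use $K(\xi/f)=K(1/f)\,K\xi+\mathrm{Cov}(1/f,\xi)$. Then Lemma 2, (6), (9) and (19) give

$$\|f\,\nabla K(\xi/f)-\nabla K\xi\|_\infty\lesssim hY+h^2.$$

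Also $\nabla K\xi=\nabla K(1-K)\nu+O(h^2)$.

For the third term write

$$\nabla K(q\xi)(x)=q(x)\nabla K\xi(x)+\langle\xi,(q-q(x))\nabla_xc_x\rangle.$$

By (5) the test function has $\sharp$-norm at most $C\|\nabla q\|_\infty$. So the third term is $O(\gamma Y)$ by (19).

We have shown that

$$\|fe+\nabla K_\theta\nu-K\nu\,\nabla\log f\|_\infty\lesssim\gamma Y+h^2.$$

Hence $\|e\|_\infty\lesssim Y$, and $h\|\nabla e\|_\infty\lesssim Y$ by (9). Now (12) gives $\|\nu e\|_\flat\lesssim\gamma Y$, and (18) follows from (17). □

Let $U_t=e^{t\mathcal L}$ be the solution operator of (2), with kernel $p_t(x,y)$. By standard parabolic theory [12], for $0<t\le T$ both $U_t$ and its adjoint $U_t^*$ are uniformly bounded on every $C^k$. Both also satisfy

$$\|\nabla^jU_t\nabla^kg\|_p\le Ct^{-(j+k)/2}\|g\|_p\qquad(p=1,\infty;\ j+k\le2). \tag{20}$$

**Theorem 1** *Suppose $b$ and $f_0>0$ are smooth, $\theta\in\{0,1\}$, and the initial positions satisfy (16). For every $\kappa>0$ there are constants $C$ and $m_0$, independent of $n$ and of the positions, such that for $m\ge m_0$ and $0\le t\le T$*

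$$W_\infty(\mu_t,f_t)\le Ch^{-\kappa}\eta,\qquad\sup_x|\nabla f_n(t,x)-\nabla f(t,x)|\le\frac{Ch^{-\kappa}\eta}{t+h^2}.$$

**Proof** Put $\gamma=h^{\delta/2}$. The function $W_\infty(\mu_t,f_t)$ is continuous in $t$. Let $[0,t_*]\subset[0,T]$ be the largest interval on which it is at most $\gamma h$. On this interval we split $\nu$ into long waves $\nu^-=P\nu$ and short waves $\nu^+=(1-P)\nu$. Write

$$\Phi(t)=\frac\eta{t+h^2}+\int_0^t\frac{\gamma Y(s)+h^2}{t-s+h^2}\,ds.$$

By (13), for $\psi$ of scale $h$,

$$|\langle\nu_0,\psi\rangle|\lesssim\eta\|\nabla\psi\|_1. \tag{21}$$

We first treat the short waves. Applying $1-P$ to (18) gives, up to a negligible term,

$$\partial_t\nu^++\nabla\cdot(v\nu^+)=-A(D)\nu^++\nabla\cdot F^+,$$

$$F^+=(1-P)F-(1-P)(K\nu\,\nabla\log f)+\big(P(v\nu)-vP\nu\big).$$

The second term of $F^+$ is $O(rY)$, and the third is $\lesssim hY$ by (11). Thus $\|F^+\|_\flat\lesssim\gamma Y+h^2$. Pairing the equation with the function $\phi$ of Lemma 3 gives, again up to a negligible term,

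$$-Z_\alpha K\nu_t^+(x)=\langle\nu_0,(1-P)\phi|_{s=0}\rangle-\int_0^t\langle F^+(s),\nabla\phi(s)\rangle\,ds.$$

By Lemma 3 and (21),

$$\|\nabla K\nu_t^+\|_\infty\lesssim\Phi(t). \tag{22}$$

Next we treat the long waves. Applying $P$ to (18) and using $v=b-\nabla\log f$, we get $\partial_t\nu^-=\mathcal L\nu^-+\nabla\cdot F^-$ with

$$F^-=-(1-\theta K)P(1-K)\nabla\nu+P\big(\nabla\log f\,(1-K)\nu\big)+\big(bP\nu-P(b\nu)\big)+PF.$$

By (8), the first term is at most $CL^{-4}Y$, and so is $\nabla\log f\,P(1-K)\nu$. By (11), the latter differs from the second term by a quantity $\lesssim hY$. The third term is also $\lesssim hY$. Hence

$$\|F^-\|_\infty\le CL^{-4}Y+CL^c(\gamma Y+h^2).$$

The array $F^-$ has scale $r$, and $L/r\le1/h$. Bernstein's inequality therefore gives $\|F^-\|_{C^2}\le Ch^{-2}\|F^-\|_\infty$ up to a negligible term. We use this for $\tau\le h^2$ and (20) for $\tau>h^2$. Up to a negligible term,

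$$\|\nabla U_\tau\nabla\cdot F^-\|_\infty\le\frac{C\|F^-\|_\infty}{\tau+h^2}.$$

The initial term satisfies $\|\nabla U_tP\nu_0\|_\infty\lesssim\eta/(t+h^2)$. For $t>h^2$ this follows from (20) and (21) with $\psi=P\nabla_xp_t(x,\cdot)$. For $t\le h^2$ it follows from $\|P\nu_0\|_{C^1}\lesssim\eta/h^2$.

Now $Y\le\|\nabla\nu^-\|_\infty+\|\nabla K\nu^+\|_\infty+h^2$. Duhamel's formula and (22) give

$$Y(t)\le CL^c\,\Phi(t)+CL^{-4}\int_0^t\frac{Y(s)}{t-s+h^2}\,ds.$$

Note that

$$\int_0^t\frac{ds}{(t-s+h^2)(s+h^2)}\le\frac{C\log(1/h)}{t+h^2}. \tag{23}$$

Thus $Y^*=\sup_{t\le t_*}(t+h^2)Y(t)$ satisfies

$$Y^*\le CL^c\eta\log(1/h)+C\big(L^c\gamma+L^{-4}\big)\log(1/h)\,Y^*.$$

The exponent $c$ depends only on $d$. If $\epsilon$ is small in terms of $\delta$ and $d$, the coefficient of $Y^*$ on the right tends to zero with $h$. So on $[0,t_*]$,

$$Y(t)\lesssim\frac\eta{t+h^2}. \tag{24}$$

Finally, carry an optimal coupling of $\mu_0$ and $f_0$ along the flows of $v+e$ and $v$. Since $v$ is Lipschitz, Gronwall's inequality, Lemma 4 and (24) give

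$$W_\infty(\mu_t,f_t)\le C\eta+C\int_0^t\|e\|_\infty\,ds\lesssim\eta. \tag{25}$$

For small $\epsilon$ and $h$, the bound (25) is less than $\gamma h/2$ by (16). Hence $t_*=T$. Decreasing $\epsilon$ in terms of $\kappa$, we obtain the theorem from (24) and (25). □

## 5 Uniform approximation of the density

We now compare $\mu_t$ with $U_t\mu_0$, the exact solution of (2) started from the empirical measure. By (25), Lemma 4 and the bounds (19) hold on all of $[0,T]$ with some $\gamma\lesssim\eta/h$.

Define the residual $\mathcal R_t(\psi)=\frac d{dt}\langle\mu_t,\psi\rangle-\langle\mu_t,\mathcal L^*\psi\rangle$. Then

$$\langle\mu_t-U_t\mu_0,\psi\rangle=\int_0^t\mathcal R_s(U_{t-s}^*\psi)\,ds. \tag{26}$$

For the plain scheme we need a correction. Let $u$ be the smooth solution of

$$\partial_tu=\mathcal Lu+G,\qquad u_0=0,\qquad G=\nabla\cdot\Big(f\,\nabla\frac{\Delta f}f\Big).$$

**Lemma 5** *Assume the hypotheses of Theorem 1. Let $\psi$ have scale $r$, and put $|\psi|_*=\|\nabla\psi\|_1+\|\nabla^2\psi\|_1$.*

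*(a) If $\theta=0$, then $|\mathcal R(\psi)-h^2\langle G,\psi\rangle|\lesssim(\eta/h)\,Y\,|\psi|_*$.*

*(b) If $\theta=1$, then $|\mathcal R(\psi)|\lesssim hY|\psi|_*$. If moreover $\psi$ is bounded in every $C^k$, then $|\mathcal R(\psi)|\lesssim\eta Y$.*

**Proof** By (3) and the symmetry of $K$,

$$\mathcal R(\psi)=\big\langle\mu/\rho,\ \nabla\cdot\big(\theta K(\mu\nabla\psi)-\rho\nabla\psi\big)\big\rangle.$$

A divergence has integral zero, so we may replace $\mu/\rho$ by $\xi/\rho$.

(a) Here $\nabla\log\rho=\nabla\log f-e$. With $\tilde\psi=\Delta\psi+\nabla\log f\cdot\nabla\psi$ we get

$$\mathcal R(\psi)=-\langle(1-K)f,\tilde\psi\rangle-\langle(1-K)\nu,\tilde\psi\rangle+\langle\xi,e\cdot\nabla\psi\rangle.$$

By (6) and integration by parts, the first term is $h^2\langle G,\psi\rangle+O(h^4|\psi|_*)$. The second is $\lesssim hY|\psi|_*$ by (10). The third is $\lesssim\gamma Y|\psi|_*$ by (12), (19) and Lemma 4. Since $h\le\eta/h$ and $h^2\le Y$, this proves (a).

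(b) Use $K(\mu\nabla\psi)-\rho\nabla\psi=\rho\,(K-1)\nabla\psi+\mathrm{Cov}(\nabla\psi,\mu)$. Define the linear map

$$\Theta(F)=\nabla KF\cdot(K-1)\nabla\psi+\nabla\cdot\mathrm{Cov}(\nabla\psi,F).$$

Then $\mathcal R(\psi)=\langle\xi,(K-1)\Delta\psi\rangle+\langle\xi/\rho,\Theta(\mu)\rangle$. Substituting $\mu=f+\nu$ and $1/\rho=1/f+q$, we obtain

$$\mathcal R(\psi)=-\langle(1-K)^2\mu,\Delta\psi\rangle+\langle\xi,\Theta(f)/f\rangle+\langle q\xi,\Theta(f)\rangle+\langle\xi/\rho,\Theta(\nu)\rangle. \tag{27}$$

Lemma 2 and (9) give

$$\|\Theta(F)\|_\sharp\lesssim\|\Theta(F)\|_1\lesssim h\|\nabla KF\|_\infty|\psi|_*.$$

By (12) and (19), $\|q\xi\|_\flat\le C\gamma Y$ and $\|\xi/\rho\|_\flat\le C\gamma$. So the last two terms of (27) are $\lesssim\gamma hY|\psi|_*\lesssim\eta Y|\psi|_*$.

In the first two terms the test functions have scale $r$, so (10) applies. It bounds them by $(hY+h^4)|\psi|_*$ and $(hY+h^2)h|\psi|_*$ respectively. Since $\eta\le h$ and $h^2\le Y$, the first assertion follows.

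If $\psi$ is bounded in every $C^k$, then $\Theta(f)=O(h^2)$ in every $C^k$ by (6). Move the factors $1-K$ onto the test functions in the first two terms of (27). Both terms are then $O(h^4)$, and $h^4\le\eta Y$. □

**Theorem 2** *Assume the hypotheses of Theorem 1, and let $\kappa>0$. For all sufficiently large $m$ and $0<t\le T$, the symmetric scheme satisfies*

$$\|f_n(t)-KU_t\mu_0\|_\infty\le\frac{Ch^{1-\kappa}\eta}t,\qquad|\langle\mu_t-U_t\mu_0,\psi\rangle|\le C_\psi h^{-\kappa}\eta^2$$

*for every fixed smooth $\psi$. The plain scheme satisfies*

$$\|f_n(t)-KU_t\mu_0-h^2u_t\|_\infty\le\frac{Ch^{-1-\kappa}\eta^2}t.$$

**Proof** The bound for a fixed $\psi$ follows from (26), Lemma 5(b) and (24). For the other two bounds we again treat short and long waves separately.

The function $(1-P)Kf_t$ is negligible, and $\|(1-P)K\nu_t\|_\infty\le CrY(t)$. Applying (20) and (21) with $\psi=U_t^*Z_\alpha c_x$ gives $\|\nabla KU_t\nu_0\|_\infty\lesssim\eta/t$. Hence

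$$\|(1-P)(f_n(t)-KU_t\mu_0)\|_\infty\lesssim h\eta/t. \tag{28}$$

Now take $\psi=Pc_x$ in (26). The left side becomes $P(f_n(t)-KU_t\mu_0)(x)$. The function $U_{t-s}^*\psi$ has scale $r$ and bounded $L^1$ norm. By (9) and (20),

$$|U_{t-s}^*\psi|_*\lesssim(t-s+h^2)^{-1}.$$

If $\theta=1$, then Lemma 5(b), (24) and (23) show that the right side of (26) is $\lesssim h\eta/t$.

If $\theta=0$, then Lemma 5(a) shows in the same way that it equals

$$h^2\int_0^t\langle G_s,U_{t-s}^*Pc_x\rangle\,ds=h^2PKu_t(x)=h^2u_t(x)+O(h^4),$$

up to an error $\lesssim\eta^2/(ht)$.

Add (28), note that $h\eta\le\eta^2/h$, and choose $\epsilon$ small in terms of $\kappa$. □

**Remark**
The function $KU_t\mu_0$ is the expected value of the estimate (1) when the particles perform independent diffusions from the given starting points. By (16), at a fixed positive time one run of the symmetric scheme reproduces this average with error $o(1/m)$.

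## 6 The MISE on $S^d$

Now let $X_1(0),\dots,X_n(0)$ be i.i.d. with density $f_0$. Define

$$B(t)=\int\big(\Delta f_t+(1-\theta)u_t\big)^2dx,\qquad V(t)=\int\mathrm{var}\,p_t(x,X_1(0))\,dx,$$

and

$$a=\begin{cases}1,&d\le2,\\ 2/d,&d\ge3,\ \theta=1,\\ 4/(3d),&d\ge3,\ \theta=0.\end{cases}$$

We use the following matching bound. With probability at least $1-Cn^{-4}$,

$$W_\infty(\mu_0,f_0)\le W_n:=Cn^{-1/\max(d,2)}\log n. \tag{29}$$

For $d\ge2$ this is contained in the theorem of García Trillos, Gerlach, Hein and Slepčev [13] for positive Lipschitz densities on closed connected manifolds. For $d=1$ it follows from the Dvoretzky–Kiefer–Wolfowitz inequality and the quantile coupling.

**Theorem 3** *Suppose $b$ and $f_0>0$ are smooth, and the particles follow (3) from an i.i.d. sample of $f_0$. If $m\to\infty$ as $n\to\infty$, and $m\le n^{a-\delta}$ for some $\delta>0$, then for every fixed $t>0$*

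$$\mathrm{MISE}=\int E\,(f_n(t,x)-f(t,x))^2\,dx=\frac{B(t)}{m^2}+\frac{V(t)}n+o\Big(\frac1{m^2}+\frac1n\Big).$$

**Proof** We have $W_n/h\le Cn^{-\delta/2}\log n$ and $h\ge n^{-1/2}$. So for large $n$, the event (29) implies (16) with $\delta/2$ in place of $\delta$. Define $R_n$ by

$$f_n(t)-f_t=KU_t\nu_0+h^2\big(\Delta f_t+(1-\theta)u_t\big)+R_n. \tag{30}$$

On the event (29) we bound $R_n$ by (6) and Theorem 2, with $\kappa$ small.

For $\theta=1$ we get $\|R_n\|_\infty\le Ch^{2+\delta/2-\kappa}=o(h^2)$. For $\theta=0$ we get

$$\|R_n\|_\infty\le Ch^{3-\kappa}+Ch^{-1-\kappa}W_n^2.$$

If $d\le2$, the last term is at most $Cn^{-(1+\delta-\kappa)/2}\log^2n=o(n^{-1/2})$. If $d\ge3$, then $W_n^2/h^3\le Cn^{-3\delta/2}\log^2n$, so the last term is $o(h^2)$.

Off the event (29) we have $\|R_n\|_\infty\le Cm^{d/2}\le Cn$. In every case, therefore,

$$E\|R_n\|_\infty^2=o(h^4+1/n). \tag{31}$$

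The first term on the right of (30) is an average of $n$ centered i.i.d. functions. Since $p_t$ is smooth, (6) gives $E\|KU_t\nu_0\|_2^2=(V(t)+o(1))/n$. The second term is deterministic, with squared norm $B(t)/m^2$. The cross term between these two has mean zero. The theorem follows from (31) and the Cauchy–Schwarz inequality. □

**Theorem 4** *Assume the hypotheses of Theorem 3, and suppose also that $m/\sqrt n\to\infty$. Such $m$ exist for both schemes if $d\le2$, and for the symmetric scheme if $d=3$. Then $n\cdot\mathrm{MISE}\to V(t)$. Moreover $\sqrt n\,(f_n(t)-f_t)$ converges in law in $C(S^d)$ to the centered Gaussian field with covariance*

$$\int p_t(x,y)\,p_t(x',y)\,f_0(y)\,dy-f_t(x)f_t(x').$$

**Proof** The first assertion is a case of Theorem 3. The functions $p_t(\cdot,X_i(0))$ are bounded i.i.d. elements of every Sobolev space $H^k$. By the central limit theorem in Hilbert space, $\sqrt n\,U_t\nu_0$ converges in law in $H^k$, and hence in $C^1$, to the stated field. Since $\|(1-K)g\|_\infty\le Ch\|\nabla g\|_\infty$, the field $\sqrt n\,KU_t\nu_0$ has the same limit in $C(S^d)$. The other two terms in (30) are $o(n^{-1/2})$ in probability, by (31) and the assumption on $m$. □

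**Remark**
Theorem 2 also applies to better initial samples. Divide the sphere into $n$ cells of $f_0$-mass $1/n$ and diameter $O(n^{-1/d})$, as is possible by [14]. Draw one point from $f_0$ in each cell, independently. Then $W_\infty(\mu_0,f_0)=O(n^{-1/d})$ and $E\|KU_t\nu_0\|_2^2=O(n^{-1-2/d})$. For the symmetric scheme with $m\to\infty$ and $m\le n^{2/d-\delta}$, the decomposition (30) gives

$$\mathrm{MISE}=O(m^{-2}+n^{-1-2/d}).$$

On $S^2$ with $m\asymp n^{1-\delta}$ this is $O(n^{-2+2\delta})$.

## 7 Discussion

The table compares the estimator (1) on an independent sample from $f_t$ with the same estimator on the particles of the symmetric scheme, started from an i.i.d. sample. The first two rows also hold for the plain scheme.

| | independent: best $m$ | MISE | particles: choice of $m$ | MISE |
|---|---|---|---|---|
| $S^1$ | $n^{2/5}$ | $n^{-4/5}$ | $n^{1/2}\le m\le n^{1-\delta}$ | $O(n^{-1})$ |
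| $S^2$ | $n^{1/3}$ | $n^{-2/3}$ | $n^{1/2}\le m\le n^{1-\delta}$ | $O(n^{-1})$ |
| $S^3$ | $n^{2/7}$ | $n^{-4/7}$ | $n^{1/2}\le m\le n^{2/3-\delta}$ | $O(n^{-1})$ |
| $S^d$, $d\ge4$ | $n^{2/(d+4)}$ | $n^{-4/(d+4)}$ | $m\asymp n^{2/d-\delta}$ | $O(n^{-4/d+2\delta})$ |

The rules for $m$ found in [11] are thus right for independent data, but they smooth too much for particles that follow (3).

For independent data one must also take a smaller $m$ when derivatives are wanted, since the variance of $\nabla f_n$ is of order $m^{1+d/2}/n$. On $S^2$ that variance does not tend to zero once $m\ge\sqrt n$. For the particles, Theorem 1 and (29) give with high probability a uniform gradient error $O(n^{-1/2+\kappa})$ at fixed $t>0$, throughout the range $\sqrt n\le m\le n^{1-\delta}$.

The exponent $2/d$ in the range for $m$ cannot be increased. For arbitrary positions, the diagonal terms give $\int f_n^2\ge m^{d/2}/(Cn)$, so the error diverges if $m/n^{2/d}\to\infty$. The range in Theorem 3 is therefore sharp in its exponent for the symmetric scheme when $d\ge2$, and for the plain scheme when $d=2$. We do not know the sharp range in the remaining cases. Our results do not cover time discretization, unbounded time intervals, or densities that vanish.

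## 8 Conclusions

We have found the asymptotic MISE of the cosine estimator when it drives a smoothed particle method for a smooth positive solution of a Fokker–Planck equation on the sphere. In the stated ranges of $m$, the motion removes the sampling noise at the scale of the window. What remains is a bias of order $1/m$ and the noise of the initial sample, carried forward by the exact equation. This yields the parametric rate and a Gaussian limit for both schemes on $S^1$ and $S^2$, and for the symmetric scheme on $S^3$. It would be of interest to know whether the same law holds when the number of particles per window grows only logarithmically.
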